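# The Cost of Pointwise Monotone Residuals in Multigrade Neural Network Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shen and Xu proved that every continuous function on $[0,1]^d$ is the uniform limit of a fixed-width multigrade ReLU network whose residuals are pointwise nonincreasing in magnitude and strictly decreasing in $L^p$. We determine how fast this $L^p$ decay can be. Without the pointwise requirement, $k$ grades approximate a $W^{s,q}$ function in $L^q$ at the rate $k^{-2s/d}$. For $1<q<\infty$, the requirement preserves this rate when $sq>d$, whereas for $sq\le d$ it makes convergence arbitrarily slow for generic continuous targets. Hölder continuity of order $\alpha<s<d/q$ restores a rate. On the corresponding Hölder–Besov ball, and for $p\le q$, the optimal rate is exactly
$$k^{-2/r}(\log k)^{-1/r-1/p},\qquad r=q+(d-sq)/\alpha>d/s.$$
If residuals may not change sign, as in the original construction, it is exactly $k^{-2/r}$. The lower bounds hold even if every layer is retrained at every grade.

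**Keywords:** Multigrade Deep Learning, Monotone Residuals, Lower Bounds, One-Sided Approximation

**MSC codes:** 41A25, 41A29, 41A46, 68T07.

## 1 Introduction

The approximation rates of deep ReLU networks are known for most classical smoothness classes. At a fixed, sufficiently large width, $k$ hidden layers approximate a function in $W^{s,q}([0,1]^d)$ with $L^q$ error $O(k^{-2s/d})$, and this order is optimal [8, 9, 13]. Such results supply a separate network for each depth. They do not compare the errors of a shallower and a deeper network at a given input.

Multigrade deep learning (MGDL), introduced by Xu [12], grows a single network. Each grade appends a block to the frozen earlier blocks and adds a correction to the output. With one hidden layer per grade and $\sigma=\mathrm{ReLU}$, the approximant after $k$ grades is
$$\Phi_k=\sum_{\ell=1}^k\mathcal A_\ell^{\rm out}\circ(\sigma\circ\mathcal A_\ell)\circ\cdots\circ(\sigma\circ\mathcal A_1),\tag{1.1}$$
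where all $\mathcal A_\ell$ and $\mathcal A_\ell^{\rm out}$ are affine. Zhang, Shen and Xu [14, Theorem 2.1] proved that every continuous $f$ admits such a network of width $5d+1$ with the following properties. The residuals $R_k=f-\Phi_k$ tend to zero uniformly, their $L^p$ norms for $p<\infty$ decrease strictly until they vanish, and
$$|R_{k+1}(x)|\le |R_k(x)|\qquad\text{for all }x\in[0,1]^d,\ k\ge1.\tag{1.2}$$
Property (1.2) says that adding a grade never worsens the prediction at any input. The theorem gives no rate in $k$.

This paper finds the best $L^p$ rates that can be added to it. Freezing layers costs only a constant factor, so the question is whether (1.2) costs more. Theorem 2.2 shows that the answer changes at the Sobolev embedding threshold. Above it, the rate $k^{-2s/d}$ survives. At or below it, no rate survives. For example, for a generic continuous $H^1$ function on the square, no network satisfying (1.2) has $L^1$ error $O(1/\log\log k)$, although an unconstrained multigrade network has $L^2$ error $O(1/k)$.

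Theorems 2.3 and 2.4 then give the exact rate for targets that are also Hölder continuous. It is polynomially slower than the unconstrained rate. Attaining it requires corrections that overshoot the target, which the construction of [14] never does.

Section 2 states the results, interprets them, and discusses related work. Sections 3, 4 and 5 prove the three theorems. Section 6 concludes.

## 2 Rates of residual refinement

Section 2.1 gives the main theorems. Section 2.2 explains the exponents informally, and Section 2.3 compares the results with earlier ones.

### 2.1 Optimal rates under pointwise monotonicity

Let $\Omega=[0,1]^d$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $|E|$ for Lebesgue measure, and $\operatorname{mid}$ for the median of three numbers. Let $\mathcal D_j$ be the set of the $2^{jd}$ closed dyadic cubes of side $2^{-j}$ in $\Omega$. Constants $C,c>0$ may depend on $d$ and on the smoothness and integrability indices. In lower bounds they may also depend on the width.

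Let $\mathcal N(W,k)$ be the set of functions on $\Omega$ computed by ReLU networks with $k$ hidden layers of width at most $W$ and arbitrary real weights. These sets increase with $W$ and $k$. If (1.1) has width $W$, then $\Phi_k\in\mathcal N(W+2,k)$, since two neurons can carry the running sum.

**Definition 2.1.** Let $f\in C(\Omega)$, let $\Phi_k\in\mathcal N(W,k)$ for $k\ge1$ with $W$ fixed, and put $R_k=f-\Phi_k$.

- The sequence is *monotone* if (1.2) holds.
- It is *sign-preserving* if $R_{k+1}(x)$ always lies between $0$ and $R_k(x)$.
- It is a *refinement* of $f$ if it has the form (1.1) and all the properties of [14, Theorem 2.1] listed above.

Our upper bounds construct refinements. Our lower bounds cover all monotone sequences, whose members need not share any weights.

We use two results of Siegel [9, Theorems 1 and 2, and Section 3].

- **(N1)** Let $s>0$, $1\le p,q\le\infty$ and $1/q-1/p<s/d$. Every $f$ in $W^{s,q}(\Omega)$ or $B^s_{q,\infty}(\Omega)$ is within $C\|f\|L^{-2s/d}$ in $L^p$ of an element of $\mathcal N(25d+31,L)$, where $\|f\|$ is the norm of that space.
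- **(N2)** Every map $\{1,\dots,N\}\to\{0,1\}$ is computed by a ReLU network of width $17$ and depth at most $C\sqrt N$.

Place the networks of (N1) with depths $1,2,4,\dots$ one after another, carrying along the input and the current approximant. Let a grade substitute the new approximant whenever its error is smaller. This gives a multigrade network with nonincreasing $\|R_k\|_p=O(k^{-2s/d})$, which is our benchmark.

**Theorem 2.2.** *Let $s>0$ and $1<q<\infty$. Give $\mathcal X=C(\Omega)\cap W^{s,q}(\Omega)$ the sum of the two norms.*

*(i) If $sq>d$, every $f\in\mathcal X$ has a sign-preserving refinement of width $O(d)$ with $\|R_k\|_\infty\le C\|f\|_{\mathcal X}\,k^{-2s/d}$.*

*(ii) Let $sq\le d$, and let $\varepsilon_k>0$ tend to zero. For all $f\in\mathcal X$ outside a meager set, every monotone sequence, of any width, satisfies*
$$\limsup_{k\to\infty}\|R_k\|_1/\varepsilon_k=\infty .$$

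Below the threshold, continuity must therefore be quantified. Fix
$$1\le q<\infty,\qquad 0<\alpha<s<\frac dq,\qquad r=q+\frac{d-sq}{\alpha},$$
and put $\bar s=\lfloor s\rfloor+1$. Let $\mathcal F$ consist of the restrictions to $\Omega$ of continuous functions on $\mathbb R^d$ with
$$\|f\|_{L^\infty}\le1,\quad \|f\|_{L^q}\le1,\quad \|\Delta_h^{\bar s}f\|_{L^\infty}\le|h|^\alpha,\quad \|\Delta_h^{\bar s}f\|_{L^q}\le|h|^s\quad(h\in\mathbb R^d).$$
Here $\Delta_h^{\bar s}$ is the difference of order $\bar s$, and the norms are taken on $\mathbb R^d$. These conditions define a ball of $B^\alpha_{\infty,\infty}\cap B^s_{q,\infty}$. Since $rs-d=(d-sq)(s/\alpha-1)>0$, we have $2/r<2s/d$. For $k\ge2$, set
$$\rho_{k,p}=k^{-2/r}(\log k)^{-1/r-1/p}.$$

**Theorem 2.3.** *There is one $f\in\mathcal F$ such that the following hold for every $W$, every sequence $\Phi_k\in\mathcal N(W,k)$ and every $1\le p<\infty$.*

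*(i) $\liminf_k k^{2s/d}\|R_k\|_p>0$.*

*(ii) If the sequence is monotone, then $\limsup_k\|R_k\|_p/\rho_{k,p}>0$.*

*(iii) If it is sign-preserving, then $\liminf_k k^{2/r}\|R_k\|_p>0$.*

**Theorem 2.4.** *Every $f\in\mathcal F$ has refinements of width $O(d)$ of the following two kinds. The bounds hold for all $k\ge2$ and $1\le p\le q$, with $C$ independent of $f$.*

*(i) A sign-preserving refinement with $\Phi_1=0$ and $\|R_k\|_p\le Ck^{-2/r}$.*

*(ii) A refinement with constant $\Phi_1$ and $\|R_k\|_p\le C\rho_{k,p}$.*

For $p\le q$, the optimal rates on $\mathcal F$ are thus as follows. The first row is the known rate, and a single target is extremal for all three.

| Requirement | Optimal $L^p$ rate | $d=3,\ s=1,\ p=q=2,\ \alpha=\frac12$ |
|---|---|---|
| Nonincreasing $L^p$ error | $k^{-2s/d}$ | $k^{-2/3}$ |
| Monotone | $k^{-2/r}(\log k)^{-1/r-1/p}$ | $k^{-1/2}(\log k)^{-3/4}$ |
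| Sign-preserving | $k^{-2/r}$ | $k^{-1/2}$ |

### 2.2 Understanding the rates from one-sided approximation

If $|R-Q|\le|R|$, then $QR\ge0$. Hence every monotone sequence satisfies
$$(\Phi_k-\Phi_{k_0})\,R_{k_0}\ge0\quad\text{on }\Omega\qquad(k\ge k_0).\tag{2.1}$$
A correction may vanish, but it may never have the wrong sign. This is weaker than one-sided approximation, and at any one prescribed depth it costs nothing. A sequence can wait at a distant constant and then jump to a near-best unconstrained approximant. A lower bound must therefore compare two depths and show that the sequence stalls between them.

A function in $\mathcal F$ can have $t^{-r}$ spikes of height $t$ and diameter $t^{1/\alpha}$. They have little volume, but they reverse the sign of a residual smaller than $t$. Correcting such a residual on a set of measure $\mu$ requires avoiding about $\mu t^{-r}$ spikes, while $k$ layers hold about $k^2$ bits. Taking $\mu\approx1$ gives $t\approx k^{-2/r}$.

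If overshooting is allowed, one correction can pass over many dyadic error levels, and different regions can stop at different levels. Only about $\log k$ levels are available, so one of them occupies measure $\mu\gtrsim1/\log k$. This gives $t\approx(k^2\log k)^{-1/r}$ and an error $t\mu^{1/p}\approx\rho_{k,p}$.

### 2.3 Related work

**Rates at a prescribed depth.** The exponent $2s/d$ was established by Yarotsky [13], Shen, Yang and Zhang [8], and Siegel [9], using bit extraction [1] and VC-dimension bounds. Theorem 2.2(i) is an easy consequence of [9]. Our lower bounds use the sign counting of Warren [11] and Goldberg and Jerrum [2], and the double-sampling proof of the $\varepsilon$-net theorem [3].

**Approximation at every depth.** In a sequel to [14], Zhang, Shen and Xu [15] obtain layer-wise $L^p$ rates for sine–ReLU networks whose consecutive errors need not be ordered. Huang, Pang and Ye [5] obtain the rate $k^{-s/d}$ at every step of a weight-tied ReLU recurrence. Their approximants increase to the target on Hölder balls, but are overwritten without monotonicity on Sobolev and Besov balls. Theorem 2.2(ii) shows that no monotone version exists when $q>1$ and $sq\le d$. Conditioning on all but one level of a random bump series, as in Lemma 4.1(B), is also their method for Corollary 7 of [5].

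**Constrained approximation.** It is classical that one-sided $L^p$ approximation is governed by local oscillation and is sensitive to thin spikes [4, 7]. Theorem 2.4(i) applies this principle to networks. The staggered schedule in Section 5 resembles randomized geometric search [6]. We know of no earlier lower bound that separates (1.2) from unconstrained $L^p$ approximation.

## 3 Proof of Theorem 2.2

### 3.1 Proof strategy

For part (ii), we place thin spikes on finite sets that meet every large region on which a network of a given size could make a correction. By (2.1), the approximant is then unchanged on most of $\Omega$ for as many grades as we choose. For part (i), we turn a sequence of monotone updates into a refinement. Both tools are used again later.

### 3.2 Preliminaries

Fix a smooth function $0\le\phi\le1$ supported in $(-\frac12,\frac12)^d$ and equal to $1$ on a centered cube $K$ of volume $\frac12$.

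**Lemma 3.1.** *Given $x_1,\dots,x_m\in\Omega$ and $y_1,\dots,y_m\in\mathbb R$, the number of vectors $(\operatorname{sgn}(P(x_i)-y_i))_{i\le m}$ with $P\in\mathcal N(W,k)$ is at most $\exp(C_W(k^2+k\log m))$.*

*Proof.* There are $N=O_W(k)$ parameters. Fix a point and one of the $2^{Wk}$ activation patterns. All preactivations, and the output minus the threshold, then become polynomials of degree at most $D=k+1$ in the parameters. The signs of these $T\le m2^{Wk}(Wk+1)$ polynomials determine the vector, by induction over the layers. By Warren's bound [2, 11], $T$ polynomials of degree at most $D$ in $N$ variables have at most $(22DT)^N$ sign vectors. ∎

A *sample of level $j$* consists of one uniformly distributed point from each cube of $\mathcal D_j$, chosen independently.

**Lemma 3.2.** *For each $W$ there is $c_W>0$ such that the following holds for all large $j$. Let $m=2^{jd}$, $m^{-1/2}\le\mu\le1$, $k\le c_W\sqrt{\mu m}$ and $h\in C(\Omega)$. With probability at least $1-\exp(-\mu m/8)$, a sample of level $j$ meets every set*
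$$\{Q>0,\ P\ge h\},\qquad P,Q\in\mathcal N(W,k),$$
*of measure at least $\mu$.*

*Proof.* Suppose that the sample $X$ misses such a set $S$, and let $X'$ be an independent sample. The number $\#(X'\cap S)$ has mean $m|S|\ge8$ and variance at most its mean. It is therefore at least $\mu m/2$ with probability at least $\frac12$. So the failure probability is at most twice the probability that some set of the family misses $X$ and contains at least $\mu m/2$ points of $X'$.

Condition on the unordered pair of points in each cube. Independent fair coins then decide which point belongs to $X$. Each possible intersection of a set with the $2m$ points produces the event above with probability at most $2^{-\mu m/2}$. By Lemma 3.1, the failure probability is at most
$$2\exp\big(2C_W(k^2+k\log 2m)\big)\,2^{-\mu m/2}.$$
Choose $c_W$ with $C_Wc_W^2\le1/32$. The claim follows because $k\log 2m=o(\mu m)$, uniformly in $k$ and $\mu$. ∎

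**Lemma 3.3.** *Let $\Psi_0$ be constant and $\Psi_n(x)=N_n(x,\Psi_{n-1}(x))$, where $N_n$ is a ReLU network of width at most $W$ and depth $L_n\ge1$. Suppose that $|f-\Psi_n|\le|f-\Psi_{n-1}|$ on $\Omega$ and $\Psi_n\to f$ uniformly. Then $f$ has a refinement of width at most $W+3d+3$ with $\Phi_1=\Psi_0$ and*
$$|R_k|\le|f-\Psi_n|\qquad\text{whenever }k\ge1+L_1+\dots+L_n.$$
*It is sign-preserving if each $\Psi_n$ lies pointwise between $\Psi_{n-1}$ and $f$.*

*Proof.* Every layer carries $x$. If an update leaves $|f-\Psi|$ unchanged everywhere, merge it with the next update. If all updates from some point on are of this kind, the residual is already zero and we use zero corrections. We may thus assume that $|f-\Psi_{n-1}|-|f-\Psi_n|$ is positive at some $a_n\in\Omega$. For small $\eta_n>0$, it dominates on $\Omega$ the bump
$$\varphi_n(x)=\sigma\Big(\eta_n-\sum_{i=1}^d|x_i-a_{n,i}|\Big).$$
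The function $f-\Psi_{n-1}$ has a constant sign $\varsigma_n$ on the convex set $\{\varphi_n>0\}\cap\Omega$.

The first grade outputs $\Psi_0$. After it, assign $L_n$ consecutive layers to $N_n$. Each also carries $\Psi_{n-1}$ in two neurons and $\varphi_n$ in one. Every layer, including the first, has $2d$ neurons that prepare the absolute values for the next layer's bump.

The first $L_n-1$ grades of the block each output $\varsigma_n\varphi_n/L_n$. The last outputs
$$\Psi_n-\Psi_{n-1}-\varsigma_n(L_n-1)\varphi_n/L_n,$$
which is affine in that layer's neurons. The approximant at the end of the block is $\Psi_n$, and every grade lowers $|R|$ pointwise by at least $\varphi_n/L_n$. Only the last grade can reverse a sign, and it does so only where the update does. All the assertions follow. ∎

### 3.3 Main argument

*Proof of Theorem 2.2(i).* By (N1), there are networks $g_n$ of depth $2^n$ with $\|f-g_n\|_\infty\le\eta_n=C\|f\|_{\mathcal X}2^{-2sn/d}$. Put $\Psi_0=0$ and
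$$\Psi_n=\operatorname{mid}(g_n-\eta_n,\ \Psi_{n-1},\ g_n+\eta_n).$$
Then $\Psi_n$ lies between $\Psi_{n-1}$ and $f$, and $\|f-\Psi_n\|_\infty\le2\eta_n$. Apply Lemma 3.3. ∎

*Proof of Theorem 2.2(ii).* Let $G_{W,n}$ be the set of $f\in\mathcal X$ for which every monotone sequence of width $W$ has $\|R_k\|_1>n\varepsilon_k$ for some $k\ge n$. It suffices to show that each $G_{W,n}$ has dense interior.

Polynomials are dense in $\mathcal X$, by dilation, mollification and polynomial approximation of smooth functions. So fix a polynomial $u$ with $\partial_1^2u\not\equiv0$ and a number $t>0$. We find an interior point of $G_{W,n}$ within $3t$ of $u$.

**Step 1: Choice of two depths.** Take $k_0\ge n$ with $n\varepsilon_{k_0}<t/16$. There is $\eta\in(0,t)$ such that
$$|\{|u-P|\le\eta\}|\le\tfrac18\qquad\text{for all }P\in\mathcal N(W,k_0).\tag{3.1}$$
Indeed, choose $\gamma>0$ with $|\{|\partial_1^2u|\le\gamma\}|\le1/16$. On each line parallel to the first axis, the complement of this set splits into intervals on which $P$ is affine. Their number is bounded in terms of $W$, $k_0$ and $\deg u$. On each interval $|\partial_1^2(u-P)|>\gamma$, so $|u-P|\le\eta$ holds on length at most $8\sqrt{\eta/\gamma}$. Fubini's theorem gives (3.1) for small $\eta$. Now take $k_1>k_0$ with $n\varepsilon_{k_1}<\eta/2$.

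**Step 2: Insertion of spikes.** By Lemma 3.2, there are disjoint finite sets $X^-$ and $X^+$ with the following property. For $P,Q\in\mathcal N(2W,k_1)$, they meet, respectively, every set
$$\{Q>0,\ P\ge u-t\}\quad\text{and}\quad\{Q<0,\ P\le u+t\}\tag{3.2}$$
of measure at least $1/16$. Consider the open set
$$\mathcal U=\{f\in\mathcal X:\ f<u-t\text{ on }X^-,\ \ f>u+t\text{ on }X^+,\ \ \|f-u\|_1<\eta/16\}.$$

Let $\phi_N(x)=N^{-1}\sum_{i=N+1}^{2N}\phi(2^ix)$. Then $0\le\phi_N\le1$, $\phi_N(0)=1$, and the support shrinks to the origin. Since $sq\le d$, its $W^{s,q}$ norm is $O(N^{1/q-1})$, which tends to zero. For integer $s$, this holds because the order-$s$ derivatives of the $\phi(2^i\cdot)$ have bounded $L^q$ norms and boundedly overlapping supports. For fractional $s$, the seminorm is equivalent to the $\ell^q$ norm in $l$ of $2^{ls}\sup_{|h|\le2^{-l}}\|\Delta_h^{\bar s}\phi_N\|_{L^q}$, to which the $i$th summand contributes $O(N^{-1}2^{-c|i-l|})$.

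For large $N$, the function
$$u+2t\sum_{y\in X^+}\phi_N(\cdot-y)-2t\sum_{y\in X^-}\phi_N(\cdot-y)$$
therefore belongs to $\mathcal U$ and is within $3t$ of $u$.

**Step 3: Stalling.** We show that $\mathcal U\subseteq G_{W,n}$. Take $f\in\mathcal U$ and a monotone sequence of width $W$ with $\|R_{k_0}\|_1\le n\varepsilon_{k_0}$. Put $P=\Phi_{k_0}$ and $Q=\Phi_{k_1}-\Phi_{k_0}$. Then $\|u-P\|_1<t/8$. By Markov's inequality and (3.1), the set $\{\eta<|u-P|\le t\}$ has measure at least $3/4$.

By (2.1), the sets (3.2) miss $X^-$ and $X^+$ respectively, so each has measure less than $1/16$. Hence $Q=0$ and $|u-P|>\eta$ on a set of measure at least $5/8$. This gives
$$\|R_{k_1}\|_1\ge\tfrac58\eta-\tfrac1{16}\eta>n\varepsilon_{k_1}.\qquad∎$$

## 4 Proof of Theorem 2.3

### 4.1 Proof strategy

The target is a random series with two kinds of terms. Broad bumps with random signs keep the residual above a negative power of $k$ on a set of fixed measure. This confines it there to $O(\log k)$ dyadic levels. Thin spikes then prevent corrections at the most heavily occupied level.

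### 4.2 Preliminaries

From now on, put
$$\beta=d/r,\qquad t_j=2^{-\beta j},\qquad\delta_j=t_j^{1/\alpha}.$$
Then $\alpha<\beta<s$, and the definition of $r$ gives
$$t_j^q\,2^{jd}\,\delta_j^d=\delta_j^{sq}.\tag{4.1}$$
Take samples $X_j^\pm$ of level $j$ and uniform signs $\xi_I$, all independent. With $c_I$ the center of $I$, define
$$u_j(x)=2^{-sj}\sum_{I\in\mathcal D_j}\xi_I\,\phi(2^j(x-c_I)),\qquad v_j^\pm(x)=2t_j\sum_{y\in X_j^\pm}\phi\Big(\frac{x-y}{\delta_j}\Big),$$
$$f=\sum_{j\ge1}(u_j+v_j^+-v_j^-).$$

Since $\delta_j\le2^{-j}$, at most $2^d$ bumps of $v_j^\pm$ overlap at any point. Let $(w,\delta)$ be $(u_j,2^{-j})$ or $(v_j^\pm,\delta_j)$. By (4.1), for $|\nu|\le\bar s$,
$$\|\partial^\nu w\|_{L^\infty}\le C\delta^{\alpha-|\nu|},\qquad\|\partial^\nu w\|_{L^q}\le C\delta^{s-|\nu|}.$$
Thus $\|\Delta_h^{\bar s}w\|_{L^q}\le C\delta^s\min\{1,(|h|/\delta)^{\bar s}\}$, and the same holds in $L^\infty$ with $\delta^\alpha$ in place of $\delta^s$. Summing geometric series shows that $cf\in\mathcal F$ for a fixed $c>0$. This scaling does not affect the assertions of the theorem.

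**Lemma 4.1.** *Let $a=\beta/(256s)$. Almost surely, the following hold for every $W$ and all sufficiently large $j$.*

*(A) Let $\mu\in\{1/100,\ a/j\}$ and $P,Q\in\mathcal N(W,k)$ with $k\le c_W\sqrt{\mu2^{jd}}$. If $Q\cdot(f-P)\ge0$ on $\Omega$, then*
$$|\{Q\ne0,\ |f-P|\le t_j\}|\le3\mu.$$

*(B) If $P\in\mathcal N(W,k)$ with $k\le c_W2^{jd/2}$, then $|\{|f-P|\ge2^{-sj}\}|\ge1/16$.*

*Proof.* It suffices to treat the largest permitted $k$. We show that for each $W$ the failure probabilities are summable in $j$, and apply the Borel–Cantelli lemma.

(A) Condition on everything except $X_j^-$. This fixes $h=f+v_j^--t_j$, so Lemma 3.2 applies. Suppose its conclusion holds. At $y\in X_j^-$ we have $h(y)\ge f(y)+t_j$. Hence $P(y)\ge h(y)$ forces $Q(y)\le0$. The set $\{Q>0,\ P\ge h\}$ therefore misses $X_j^-$ and has measure less than $\mu$.

This set contains the part of $\{Q>0,\ |f-P|\le t_j\}$ outside the support of $v_j^-$. That support has measure at most $2^{-jd(\beta/\alpha-1)}\le\mu/2$ for large $j$. The case $Q<0$ is symmetric, using $X_j^+$.

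(B) Condition on everything except the $m=2^{jd}$ signs of level $j$. This fixes $h=f-u_j$. For $z\in K$, put $x_I=c_I+2^{-j}z$. Then
$$(f-P)(x_I)=2^{-sj}\xi_I-(P-h)(x_I).$$
This has magnitude at least $2^{-sj}$ whenever $\xi_I\ne\operatorname{sgn}(P-h)(x_I)$.

Call $z$ bad if some $P$ has fewer than $m/4$ such disagreements. By Lemma 3.1 and the choice of $c_W$, there are at most $\exp(m/16)$ sign vectors for large $j$. By Hoeffding's inequality, each has fewer than $m/4$ disagreements with probability at most $\exp(-m/8)$. So each $z$ is bad with probability at most $\exp(-m/16)$. By Fubini's theorem and Markov's inequality, bad points fill at most half of $K$, except with probability $2\exp(-m/16)$. Integrating over the other points $z$ gives measure at least $\frac14\cdot\frac12|K|=\frac1{16}$. ∎

### 4.3 Main argument

*Proof of Theorem 2.3.* Fix $f$ satisfying Lemma 4.1. Part (i) follows from (B), using the least $j$ with $k\le c_W2^{jd/2}$.

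**Part (ii).** We may assume that $\|R_k\|_p\le k^{-2/r}$ for all large $k$, since otherwise the upper limit is infinite. Let $n$ be large and $k_0=\lfloor c_W2^{nd/2}\rfloor$. Then $\|R_{k_0}\|_1\le Ct_n$, so $|\{|R_{k_0}|>t_{\lceil n/2\rceil}\}|\le1/32$. Together with (B), this shows that the sets
$$A_j=\{t_{j+1}<|R_{k_0}|\le t_j\},\qquad n/2\le j\le sn/\beta,$$
have total measure at least $1/32$. One of them satisfies
$$|A_j|\ge\frac{\beta}{32sn}\ge\frac{4a}{j}.$$

Put $k=\lfloor c_{2W}\sqrt{a2^{jd}/j}\rfloor$. If $k\le k_0$, monotonicity gives $|R_k|>t_{j+1}$ on $A_j$. If $k>k_0$, apply (A) with width $2W$, $\mu=a/j$, $P=\Phi_{k_0}$ and $Q=\Phi_k-\Phi_{k_0}$, as (2.1) permits. It gives $R_k=R_{k_0}$ on a subset of $A_j$ of measure at least $a/j$. In both cases,
$$\|R_k\|_p\ge t_{j+1}(a/j)^{1/p}\ge c\,\rho_{k,p},$$
because $j\asymp\log k$ and $2^{jd}\asymp k^2\log k$. Finally, $k\to\infty$ as $n\to\infty$.

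**Part (iii).** By (B) there is $\eta>0$ with $|\{|R_1|\ge\eta\}|\ge1/16$. Given a large $k$, take the least $j$ with $k\le c_{2W}\sqrt{2^{jd}/100}$. Then $t_j<\eta$ and $t_j\ge ck^{-2/r}$.

Put $P=\Phi_k$ and $Q=\Phi_k-\Phi_1=R_1-R_k$. Sign preservation gives $Q\cdot(f-P)\ge0$. At a point where $|R_1|\ge\eta$ and $|R_k|\le t_j$, we have $Q\ne0$. By (A), such points have measure at most $3/100$. Thus $\|R_k\|_p\ge\|R_k\|_1\ge t_j/32$. ∎

**Remark 4.2.** The logarithmic gain in Theorem 2.4(ii) also needs a nonzero first grade. The statement of [14, Theorem 2.1] permits this, although its proof takes $\Phi_1=0$. To see the need, let $k$ be large, choose $2^{jd}\asymp k^2$ and a sample $X_j^-$ satisfying Lemma 3.2 with $\mu=\frac12$ and $h=0$, and take the target $c(t_j-v_j^-)\in\mathcal F$. If $\Phi_1=0$, then $\{\Phi_k>0\}$ misses $X_j^-$ by (2.1), so it has measure less than $\frac12$. Hence $\|R_k\|_1\ge c'k^{-2/r}$.

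## 5 Proof of Theorem 2.4

### 5.1 Proof strategy

By Lemma 3.3, it suffices to construct monotone updates $\Psi\mapsto\Psi'$. A comparatively shallow network $g$ is already more accurate than required at most points. Most of the depth is spent on tables recording the cubes on which $g$ is uniformly accurate.

We use two kinds of update. A *shrink* moves $\Psi$ toward $g$ and stops before it can cross $f$. Shrinks alone prove part (i). A *jump* moves $\Psi$ almost to $g$, leaving a small prescribed residual that determines when the point must next be visited. We spread these visits so that at stage $J$ the finest tables cover only a fraction $O(1/J)$ of $\Omega$.

### 5.2 Preliminaries

**Lemma 5.1.** *There are $\lambda>1$ and $\kappa<1$ with the following property. For $f\in\mathcal F$, there are networks $g_n$ of width $25d+31$ and depth $\lceil2^{\kappa nd/2}\rceil$ that converge to $f$ uniformly. For $0\le i\le l$, the union $B_n(i,l)$ of the cubes $I\in\mathcal D_l$ with $\sup_I|f-g_n|>t_i$ satisfies*
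$$|B_n(i,l)|\le C\Big(2^{-(l-i)d}+(t_n^\lambda/t_i)^p\Big)\qquad(1\le p\le q).\tag{5.1}$$

*Proof.* The Littlewood–Paley characterization of Besov spaces [10] gives $f=\sum_{\nu\ge0}f_\nu$ on $\mathbb R^d$, where $f_\nu$ has frequencies of size at most $2^{\nu+1}$ and
$$\|f_\nu\|_{L^\infty}\le C2^{-\alpha\nu},\qquad\|f_\nu\|_{L^q}\le C2^{-s\nu}.$$
We have $f_\nu=f_\nu*2^{\nu d}H(2^\nu\cdot)$ for a fixed Schwartz function $H$. Hölder's inequality then gives the Plancherel–Pólya bound $\sum_{I\in\mathcal D_\nu}\sup_I|f_\nu|^q\le C2^{\nu d}\|f_\nu\|_{L^q}^q$. Passing to finer or coarser cubes, we get
$$\Big(2^{-ld}\sum_{I\in\mathcal D_l}\sup_I|f_\nu|^q\Big)^{1/q}\le C\big(1+2^{(\nu-l)d/q}\big)2^{-s\nu}.\tag{5.2}$$

Choose $\beta/s<\kappa_0<\kappa<1$. Put $\lambda=\kappa_0s/\beta$, $b=\lceil\kappa_0n\rceil$ and $\bar f=\sum_{\nu\le b}f_\nu$, so that $2^{-sb}\le t_n^\lambda$. Bernstein's inequality gives $\|\bar f\|_{W^{N,\infty}}\le C_N2^{bN}$. For a fixed large $N$, (N1) yields $g_n$ of the stated size with
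$$\|\bar f-g_n\|_\infty\le C2^{-(\kappa-\kappa_0)nN}\le C_0t_n^\lambda.$$
In particular, $g_n\to f$ uniformly.

If $t_i\le3C_0t_n^\lambda$, then (5.1) is trivial. Otherwise, choose $L\ge0$ with $2^L\le Ct_i^{-1/\alpha}$ and $\sum_{\nu>L}\|f_\nu\|_{L^\infty}\le t_i/3$. Each cube in $B_n(i,l)$ satisfies $\sum_{b<\nu\le L}\sup_I|f_\nu|>t_i/3$. By (5.2) and the inequalities of Minkowski and Markov,
$$|B_n(i,l)|\le Ct_i^{-q}\big(2^{-sbq}+2^{-ld}2^{L(d-sq)}\big)\le C\big((t_n^\lambda/t_i)^q+2^{-ld}t_i^{-r}\big).$$
Since $t_i^{-r}=2^{id}$, this is (5.1) for $p=q$. The other cases follow because $|B_n(i,l)|\le1$. ∎

A *slab of level $b$* is a set $\{x\in\Omega:\nu2^{-b}\le x_1\le(\nu+1)2^{-b}\}$ with $0\le\nu<2^b$. We use the standard fact that a continuous piecewise linear function of one variable with $N$ pieces has a network of constant width and depth $O(N)$.

**Lemma 5.2.** *Let $b\le l$, let $S$ be a union of slabs of level $b$, and let $G\subseteq S$ be a union of cubes of $\mathcal D_l$. There is a network $\chi\ge0$, called a mask of $G$, of width $O(d)$ and depth at most*
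$$C\big(l+2^b+\sqrt{|S|2^{ld}}\big),$$
*such that $\{\chi>0\}\subseteq G$ and $|G\setminus\{\chi>0\}|$ is as small as we please. If $G=\Omega$, we take $\chi=1$.*

*Proof.* Iterating the tent map computes
$$\psi(x)=\min_{\nu\le d}\operatorname{dist}(2^lx_\nu,\mathbb Z)-\eta$$
in depth $C(l+1)$, for any $\eta>0$. Where $\psi>0$, sufficiently steep ramp functions extract the first $l$ binary digits of each coordinate exactly, in depth $O(l)$. This gives the integers $n_\nu=\lfloor2^lx_\nu\rfloor$.

A piecewise linear function with $O(2^b)$ pieces renumbers consecutively the values of $n_1$ that occur in $S$. An affine map then indexes the cubes of $S$ by $1,\dots,|S|2^{ld}$. By (N2), we obtain a network $\pi$ that equals the indicator of $G$ on $S\cap\{\psi>0\}$. Let $\omega(x_1)$ be piecewise linear, with $O(2^b)$ pieces, and positive exactly on the open intervals defining the slabs of $S$. Take $\chi=\sigma(\min\{\psi,\omega,\pi\})$ with $\eta$ small. ∎

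Fix $\theta\in(q/r,1)$, and put $\gamma=\theta d-\beta q>0$. For $0\le i\le J$, define
$$l(i,J)=i+\lfloor\theta(J-i)\rfloor,\qquad B_n^{i,J}=B_n(i,l(i,J)).$$
This definition and (5.1) give
$$2^{l(i,J)d}\le2^{Jd}\,2^{-(1-\theta)d(J-i)},\tag{5.3}$$
$$t_i^p\,|B_n^{i,J}|\le C\big(2^{-\gamma(J-i)}t_J^p+t_n^{\lambda p}\big).\tag{5.4}$$
Finally, if $|R|\le6$, splitting by the size of $|R|$ gives, for measurable $E$ and $N\ge0$,
$$\int_E|R|^p\le Ct_N^p|E|+C\sum_{i=0}^Nt_i^p\,|\{|R|>6t_i\}|.\tag{5.5}$$

### 5.3 Main argument

*Proof of Theorem 2.4.* Each update below is a network of width $O(d)$ with inputs $(x,\Psi(x))$. Its depth is at most a constant plus the sum of the depths of its ingredients.

**Step 1: Shrinks, and part (i).** Given $g=g_n$, the *shrink $(i,J)$* is defined as follows. Let $G$ be the union of the cubes of level $l(i,J)$ on which $|f-g|\le t_i$. Let $\chi$ be its mask, with $S=\Omega$ and $b=0$. Put
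$$T=\operatorname{mid}(g-5t_i,\ \Psi,\ g+5t_i),\qquad\Psi'=\operatorname{mid}(\Psi-M\chi,\ T,\ \Psi+M\chi).$$
Choose $\chi$, and then a large $M$, so that $\Psi'=T$ on $G$ outside a set of measure at most $2^{-J^2}$. If $G=\Omega$, arrange that $\Psi'=T$ everywhere. Since $|f-g|\le t_i$ wherever $\chi>0$, we have:

- **(S1)** $\Psi'$ lies between $\Psi$ and $f$, and $|f-\Psi'|\ge4t_i$ wherever $\Psi'\ne\Psi$.
- **(S2)** $|\{|f-\Psi'|>6t_i\}|\le|B_n^{i,J}|+2^{-J^2}$. If $B_n^{i,J}$ is empty, then $\|f-\Psi'\|_\infty\le6t_i$.

For part (i), start from $\Psi=0$. At stage $J=1,2,\dots$, perform the shrinks $(i,J)$ for $0\le i\le J$ with $g=g_J$. By (S2), (5.4) and (5.5), at the end of the stage
$$\|f-\Psi\|_p^p\le Ct_J^p+CJ\big(t_J^{\lambda p}+2^{-J^2}\big)\le Ct_J^p.$$
By (5.3) and Lemmas 5.1 and 5.2, the total depth so far is at most $C2^{Jd/2}$. For fixed $i$, the set $B_J^{i,J}$ is eventually empty, so convergence is uniform. Since $t_J=(2^{Jd/2})^{-2/r}$, Lemma 3.3 proves part (i).

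**Step 2: The schedule.** Choose $\Lambda>1$ with $\Lambda^2<\lambda$. Choose an integer $A$ with $2^{\gamma A}\ge\Lambda$ and $2^{(1-\theta)dA}\ge\Lambda$. For integers $e$, put
$$J_e=\lceil\Lambda^e\rceil,\qquad D_e=Ae,\qquad\eta_e=t_{J_{e+2}}.$$
*Epoch $e$* consists of the stages $J_e\le J<J_{e+1}$. Throughout it we use $g=g_{J_e}$ and write $B^{i,J}=B_{J_e}^{i,J}$. Let $\mathcal M_e$ be the set of integers in the middle third of $[J_e,J_{e+1}]$, so that $\#\mathcal M_e\asymp J_e$.

We begin at a large epoch $e_0$, independent of $f$. In particular, for $e\ge e_0$ we require
$$D_e<\min\{J_e,\ (J_{e+1}-J_e)/3\},\qquad e^2\le J_e,\qquad 8t_{J_{e+1}}\le t_i\quad(i\in\mathcal M_e).$$
A quantity is *negligible* if it is $O(J_e^{-N})$ for every $N$, uniformly in $f$. We write $\zeta_e$ for any such quantity. Since $2^{D_e}$ grows polynomially in $J_e$, multiplying by a fixed power of it preserves negligibility.

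We choose $\tau_e:\Omega\to\mathcal M_e$, constant on each slab of level $e^2$, with common boundaries assigned to either neighbor. For $i\in\mathcal M_e$ and $i\le J\le i+D_e$, it will satisfy
$$|\{\tau_e=i\}|\le\frac C{J_e},\qquad|B^{i,J}\cap\{\tau_e=i\}|\le\frac C{J_e}2^{-\theta d(J-i)}.\tag{5.6}$$
To obtain it, assign independent uniform values to the slabs. For a fixed set $E$, the variable $|E\cap\{\tau_e=i\}|$ has mean $|E|/\#\mathcal M_e$ and variance at most $2^{-e^2}$. It exceeds its mean by $2^{-e^2/4}$ with probability at most $2^{-e^2/2}$. Only $O(J_e^2)$ pairs $(E,i)$ occur in (5.6), so some assignment avoids all these events. Now use (5.1). The terms $2^{-e^2/4}$ and $(t_{J_e}^\lambda/t_i)^p$ are negligible, and they can be absorbed because $J-i\le D_e$.

The functions $\tau_e$ do not depend on the updates, so we fix them all in advance. Let $m_e$ be a continuous piecewise linear function of $x_1$, with $O(2^{(e+1)^2})$ pieces, such that $0\le m_e\le6t_{J_{e+1}}$ and
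$$m_e(x)=6t_{\tau_{e+1}(x)}\quad\text{outside a set of negligible measure.}$$

**Step 3: Jumps.** For $i\in\mathcal M_e$ and $i\le J\le i+D_e$, the *jump $(i,J)$* is defined as follows. Let $S$ be the union of the slabs on which $\tau_e=i$. Let $G$ be the union of the cubes of level $l(i,J)$ in $S$ on which $|f-g|\le t_i$, and let $\chi$ be its mask. Put
$$w=\min\{\chi,\ \sigma(|\Psi-g|-3t_i)\},\qquad V=\operatorname{mid}(-Mw,\ g+m_e-\Psi,\ Mw),$$
$$\Psi'=\Psi+\operatorname{mid}(V-\xi,\ 0,\ V+\xi),$$
where $M>0$ and $0\le\xi\le\eta_e$.

This update is monotone. Where $w=0$, nothing changes. Where $w>0$, the value $\Psi'$ lies between $\Psi$ and $g+m_e$, and
$$|f-g-m_e|\le2t_i<|f-\Psi|.$$

Choose $\chi$, and then a large $M$, so that the *loss set*
$$(G\setminus\{\chi>0\})\cup\{w>0,\ V\ne g+m_e-\Psi\}$$
has measure at most $2^{-J^2}$.

The parameter $\xi$ keeps the residual from becoming extremely small on a large set. At a point where $\Psi'\ne\Psi$, we have $f-\Psi'=f-\Psi-V+\xi\operatorname{sgn}V$. For every real $y$, the average of $|y\pm\xi|^{-1/2}$ over $\xi\in[0,\eta_e]$ is at most $3\eta_e^{-1/2}$. By Fubini's theorem, we can choose $\xi$ with $\int_{\{\Psi'\ne\Psi\}}|f-\Psi'|^{-1/2}\le3\eta_e^{-1/2}$. Then
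$$|\{\Psi'\ne\Psi,\ |f-\Psi'|\le t\}|\le3(t/\eta_e)^{1/2}\qquad\text{for all }t>0.\tag{5.7}$$

We can now state the construction. Start from $\Psi=-5$, so that $4\le f-\Psi\le6$. At stage $J$ of epoch $e$, perform

1. the shrinks $(i,J)$ for $0\le i<J-D_e$;
2. the jumps $(i,J)$ for $i\in\mathcal M_e$ with $J-D_e\le i\le J$.

All updates are monotone. Convergence is uniform by (S2), as in Step 1.

**Step 4: Most points follow the schedule.** Let $E_e$ be the union of $\{|f-g|>\eta_e\}$, $\{m_e\ne6t_{\tau_{e+1}}\}$ and the loss sets of epoch $e$. Letting $l\to\infty$ in (5.1) bounds the measure of the first set by $C(t_{J_e}^\lambda/\eta_e)^p$. Since $\Lambda^2<\lambda$, the measure of $E_e$ is negligible.

Say that $x$ *jumps* if $w(x)>0$ during a jump. If $x\notin E_e$ jumps in epoch $e$, then $|\Psi'-g-m_e|\le\eta_e$ and $|f-g|\le\eta_e$ at $x$. As $\eta_e\le t_{\tau_{e+1}(x)}$, this gives
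$$4t_{\tau_{e+1}(x)}\le|f(x)-\Psi'(x)|\le8t_{\tau_{e+1}(x)}.\tag{5.8}$$

Let $Z_e$ be the set where $|f-\Psi|<4t_{\tau_e}$ at the start of epoch $e$. We claim that its measure is negligible. At $x\in Z_e$, the value $\Psi(x)$ differs from its initial value, so consider the last update that changed it.

- By (S1), it was not a shrink.
- If it was a jump of epoch $e-1$, then $x\in E_{e-1}$ by (5.8).
- Otherwise it was one of at most $J_e^2$ jumps of epochs $e'\le e-2$, for which $\eta_{e'}\ge t_{J_e}$.

By (5.7), therefore,
$$|Z_e|\le|E_{e-1}|+6J_e^2\big(t_{\min\mathcal M_e}/t_{J_e}\big)^{1/2}.$$
This is negligible because $\min\mathcal M_e-J_e\ge cJ_e$. The set $Z_{e_0}$ is empty.

We next prove the following statement.

**(J)** *Let $x\notin Z_e\cup E_e$, $i=\tau_e(x)$ and $i\le J\le i+D_e$. If $x\notin B^{i,J}$, then $x$ jumps in epoch $e$ by the end of stage $J$.*

Suppose that $x$ has not jumped in this epoch before the jump $(i,J)$. Since the epoch began, $\Psi(x)$ has been changed only by shrinks whose first index is less than $J-D_e\le i$. By (S1) and $x\notin Z_e$, we still have $|f(x)-\Psi(x)|\ge4t_i$. Hence $|\Psi(x)-g(x)|\ge4t_i-\eta_e>3t_i$. Also $\chi(x)>0$, since $x$ lies in $G$ and outside the loss set. Thus $w(x)>0$, which proves (J).

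Define
$$F_e=Z_e\cup E_e\cup\bigcup_{i\in\mathcal M_e}\big(B^{i,i+D_e}\cap\{\tau_e=i\}\big).$$
By (J), every $x\notin F_e$ jumps in epoch $e$, no later than stage $\tau_e(x)+D_e$. By (5.6),
$$|F_e|\le C2^{-\theta dD_e}.\tag{5.9}$$

**Step 5: The error.** Let $R=f-\Psi$ at the end of stage $J$ of an epoch $e>e_0$, and put $F=F_{e-1}\cup F_e$.

Take $x\notin F$, and let $i=\tau_e(x)$. This point jumped in epoch $e-1$, so (5.8) and monotonicity give $|R(x)|\le8t_i$. If it has also jumped in epoch $e$, then $|R(x)|\le8t_{\min\mathcal M_{e+1}}\le\zeta_et_J$. If it has not, then by (J) either $i>J$, or $J-D_e\le i\le J$ and $x\in B^{i,J}$. Using (5.6), we obtain
$$\int_{\Omega\setminus F}|R|^p\le\zeta_et_J^p+\frac CJ\sum_{i>J}t_i^p+\frac CJ\sum_{i=J-D_e}^Jt_i^p\,2^{-\theta d(J-i)}\le\frac{Ct_J^p}{J}.$$

On $F$, apply (5.5) with $N=J-D_e-1$. By (5.9), (S2) and (5.4),
$$\int_F|R|^p\le C2^{-\gamma D_e}t_J^p+CJ\big(t_{J_e}^{\lambda p}+2^{-J^2}\big)\le\frac{Ct_J^p}{J}.$$
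The last step uses $2^{\gamma A}\ge\Lambda$ and $\lambda>\Lambda$. Altogether,
$$\|R\|_p\le Ct_JJ^{-1/p}.\tag{5.10}$$

**Step 6: The depth.** By (5.3) and (5.6), the square-root terms of Lemma 5.2 contribute at stage $J$ at most
$$C\sum_{i<J-D_e}2^{l(i,J)d/2}+\frac C{\sqrt J}\sum_{i\le J}2^{l(i,J)d/2}\le C2^{Jd/2}\Big(2^{-(1-\theta)dD_e/2}+\frac1{\sqrt J}\Big)\le\frac{C2^{Jd/2}}{\sqrt J}.$$
All other ingredients of the stage have total depth at most $CJ(2^{\kappa Jd/2}+2^{(e+1)^2}+J)$, which is of smaller order. Summing over the stages, the depth through stage $J$ is at most $C2^{Jd/2}J^{-1/2}$.

Apply Lemma 3.3. For a large $k$, take the largest $J$ with $1+C2^{Jd/2}J^{-1/2}\le k$. Then $J\asymp\log k$ and $2^{Jd}\asymp k^2\log k$, so (5.10) gives
$$\|R_k\|_p\le C(k^2\log k)^{-1/r}(\log k)^{-1/p}=C\rho_{k,p}.$$
The remaining values of $k$ are covered by $|R_k|\le6$. ∎

## 6 Conclusion

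Pointwise monotonicity is compatible with the optimal Sobolev rate above the embedding threshold, and with no rate at or below it. On Hölder–Besov balls below the threshold, it has a polynomial cost, which we have determined up to constants for $p\le q$. Residuals that change sign improve on sign-preserving ones by exactly the factor $(\log k)^{1/r+1/p}$.

The lower bounds apply to every training procedure whose fixed-width ReLU approximants satisfy (1.2) on the whole cube. The upper bounds are existence results with unrestricted weights, and their width has not been optimized. We have not determined the optimal monotone rate for $p>q$, or the logarithmic factor when $B^s_{q,\infty}$ is replaced by $W^{s,q}$.
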